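# A Short Proof for Graph-Based Nearest Neighbor Search in k-Quasimetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval compares queries with documents through functions, such as the Chamfer distance, that are asymmetric and satisfy only a weak triangle inequality. Gollapudi et al. (2025) model these functions as $k$-quasimetrics. Their main theorem says that a sparse graph supports approximate nearest neighbor search whenever the doubling dimension is small.

We revisit this theorem in two ways:

- We prove it from one covering lemma and one chain of inequalities, applied at a single step of the search. The proof also removes the additive $\epsilon$ from the approximation factor.
- We settle a convention that the original statement leaves open. Balls must be defined by distance *to* the center. With the opposite convention, search by distance evaluations can require linear time, even for Chamfer.

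## 1. Introduction

In nearest neighbor search, we preprocess a set $P$ of $n$ points so that, given a query $q$, we can quickly find $p\in P$ with $D(q,p)$ close to the minimum. Graph indices such as DiskANN (Jayaram Subramanya et al., 2019) do this by walking toward $q$ in a directed graph on $P$. In multi-vector retrieval (Khattab & Zaharia, 2020), each point is a set of embeddings and $D$ is not a metric, so the usual analyses of this walk do not apply.

Three lines of work are closest to ours:

- **Reachable graphs.** Indyk & Xu (2023) analyzed greedy search on $\alpha$-reachable graphs in doubling metrics. Gollapudi et al. (2025, Theorem 3.6) extended the result to $k$-quasimetrics, and theirs is the only proof we know of in that setting. It solves a recurrence for the distance to the query, then bounds the number of steps in three separate cases.

- **Descent through scales.** In metrics, search through halving scales appears in the navigating nets of Krauthgamer & Lee (2004). Keeping just one point per scale is an exercise of Krauthgamer (2014), and Har-Peled et al. (2026, Lemma 3.4) scan one range of edge lengths per step. The closest argument to ours is the *log-drop property* of Lu & Tao (2025, Lemma 2.2 and Fact 2.2), which measures progress by the distance to the true nearest neighbor. These constructions rely on symmetry, through packing bounds for nets.

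- **Asymmetric covers.** Gottlieb & Ozeri (2019) distinguish the doubling constants of incoming and outgoing balls and compute covers greedily. They also show that doubling alone does not permit fast search in an asymmetric space.

This suggests a question:

*Does the $k$-quasimetric theorem need a convergence analysis at all?*

**Our Results:** It does not. We surround the walk with shrinking balls and examine only the step after the last ball that contains the nearest neighbor. At that step, the calculation that Gollapudi et al. use for local optima (their Lemma 5.1) already gives the final guarantee. We obtain:

1. **A Short Proof.** Theorem 3.5 implies their Theorem 3.6, with the same range $\alpha>k^2$, the same factor $(4\alpha)^x$ and an arbitrary starting point. The proof in Section 5 uses no outside result.

2. **Sharper Bounds.** The factor $\frac{\alpha+\beta k}{\alpha-k^2}$ is attained with no additive $\epsilon$, in at most $1+\log_2\Delta$ steps.

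3. **The Right Hypothesis.** Of the two directions in which the doubling assumption can be read, only one supports the theorem (Appendix A).

## 2. Preliminaries

**Definition 2.1** ($k$-quasimetric)**.** Let $k\ge1$. A nonnegative function $D$ with $D(p,p)=0$ is a $k$-quasimetric if all points $p_1,p,p_2$ satisfy

$$D(p_1,p_2)\le D(p_1,p)+k\,D(p,p_2). \tag{1}$$

As in the proofs of Gollapudi et al., the points in (1) range over $P\cup\{q\}$.

The main example is the Chamfer distance $D(p,p')=\sum_{w\in p}m(w,p')$ between finite subsets of $\mathbb R^d$. Here $m$ is a metric and $m(w,p')=\min_{w'\in p'}m(w,w')$. Summing $m(w,p_2)\le m(w,p)+D(p,p_2)$ over $w\in p_1$ gives (1) for sets of at most $k$ vectors.

Throughout, $a\in P$ minimizes $D(q,a)$, and $r=D(q,a)$. A point $v\in P$ is a *$c$-approximate nearest neighbor* if $D(q,v)\le cr$. The asymmetry of the query is $\beta=D(a,q)/D(q,a)$. More generally, $\beta$ may be any nonnegative number with $D(a,q)\le\beta r$. As in the original bound, one evaluation of $D$ is charged $O(d)$ time.

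**Greedy Search Review.** Given a directed graph on $P$, a step of greedy search moves to the point minimizing $D(q,\cdot)$ among the current vertex and its out-neighbors. It stays put if no neighbor is better.

Finally, a *distance of $P$* is any value $D(p,p')$ with $p,p'\in P$, including $0$. The *aspect ratio* $\Delta$ is the largest distance of $P$ divided by the smallest positive one, or $1$ if none is positive. Logarithms in asymptotic bounds are taken to be at least $1$.

## 3. Main Theoretical Results

We state the results here and prove them in Section 5. Since $D$ is asymmetric, we first fix the meaning of a ball.

**Definition 3.1** (Doubling dimension)**.** For $v\in P$, let $B(v,R)=\{p\in P: D(p,v)\le R\}$. The doubling dimension of $P$ is the least $x$ such that every ball of radius $R>0$ is covered by at most $2^x$ balls of radius $R/2$.

Gollapudi et al. also require the covering centers to lie in the original ball, which can only increase $x$. Their definition does not specify a direction, and their argument uses both. The construction (their Definition 3.3 and Lemma 3.5) bounds the distance from a neighbor to the target, while the search analysis (their Lemmas 5.1 and 5.2) needs the distance from the target to the neighbor. We use the direction that the search needs. Appendix A shows that the theorem fails with the other one.

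Our graph is essentially theirs, oriented in this way and with balls in place of rings. Let $R_0$ be the largest distance of $P$. While $R_i>0$, let $R_{i+1}$ be the largest distance of $P$ that is at most $R_i/2$. The sequence ends at $R_L=0$. The radii are distinct distances that at least halve at each step, so

$$L\le\min\{n^2,\;1+\log_2\Delta\}.$$

**Definition 3.2** (Cover graph)**.** An $\alpha$-cover graph gives each $v\in P$ lists of out-neighbors $N_0(v),\dots,N_{L-1}(v)\subseteq P$ such that

$$B(v,R_i)\subseteq\bigcup_{u\in N_i(v)}B\Big(u,\frac{R_i}{2\alpha}\Big). \tag{2}$$

The search starts at any $v_0\in P$. For $i=0,\dots,L-1$, it picks $v_{i+1}\in N_i(v_i)$ minimizing $D(q,v_{i+1})$. It returns the best of $v_0,\dots,v_L$. The only property of the walk that we use is

$$D(q,v_{i+1})\le D(q,u)\qquad\text{for all } i<L \text{ and } u\in N_i(v_i). \tag{3}$$

Ordinary greedy search satisfies (3) as well, since it scans all the lists of $v_i$.

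**Lemma 3.3** (Accuracy of the search)**.** *Let $\alpha>k^2$. In an $\alpha$-cover graph, every sequence $v_0,\dots,v_L\in P$ satisfying (3) contains a $\frac{\alpha+\beta k}{\alpha-k^2}$-approximate nearest neighbor.*

The number of steps is fixed in advance, so it remains to keep the lists short.

**Lemma 3.4** (Size of the lists)**.** *For every $\alpha\ge1$, an $\alpha$-cover graph whose lists have size at most $1+(4\alpha)^x\ln n$ can be built in time polynomial in $n$ and $d$.*

Together, the two lemmas give the main theorem.

**Theorem 3.5** (Main theorem)**.** *Let $P$ have doubling dimension $x$ with respect to a $k$-quasimetric $D$, and let $\alpha>k^2$. In time polynomial in $n$ and $d$, one can build a graph on $P$ of out-degree $O((4\alpha)^x\log n\log\Delta)$ with the following property. For every query and every starting point, the search returns a*

$$\Big(\frac{\beta k}{\alpha-k^2}+\frac{\alpha}{\alpha-k^2}\Big)\text{-approximate nearest neighbor}$$

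*in time $O(d\,(4\alpha)^x\log n\log\Delta)$. For any $\epsilon>0$, this factor is at most $1+\epsilon$ once $\alpha\ge k^2+(k^2+\beta k)/\epsilon$. In particular, $\alpha\ge2(k^2+\beta k)/\epsilon$ suffices when $\epsilon\le1$.*

*Ordinary greedy search attains the same factor within $1+\log_2\Delta$ steps, in time $O(d\,(4\alpha)^x\log n\log^2\Delta)$.*

Both running times are within the bound $\tilde O(d(4\alpha)^x\log\Delta)$ of Gollapudi et al., whose notation hides polylogarithmic factors in $n$, $\Delta$, $1/\epsilon$ and other parameters.

## 4. Comparison with Earlier Proofs

**The original proof.** The recurrence of Gollapudi et al. reaches the factor $\frac{\alpha+\beta k}{\alpha-k^2}$ only in the limit. Its error term must therefore be pushed below $\epsilon r$. Since $r$ can be very small or very large compared with the distances of $P$, this leads to a case analysis. Our argument has no error term, so both stages disappear.

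| Task | Gollapudi et al. (2025) | This paper |
|---|---|---|
| Accuracy | One-step inequality, unrolled by induction (Lemmas 5.1, 5.2) | The same inequality, used once |
| Number of steps | Three cases and an auxiliary threshold (Appendix D) | The number of radii |
| Graph | Ring covers, a reachability check, set cover (Lemmas 3.2, 3.5) | Ball covers, set cover |

**Proofs for metrics.** Our key step is an asymmetric counterpart of Fact 2.2 of Lu & Tao (2025). Around that fact, their proof builds nets, checks that the relevant net point is an out-neighbor, tracks a rounded logarithmic potential and applies a packing bound. Here the required neighbor exists by definition (2), a single choice of index replaces the potential, and no packing bound is needed. The only consequences of (1) that we use are upper bounds on $D(q,\cdot)$ via $a$ and on $D(a,\cdot)$ via $q$.

## 5. Theoretical Analysis

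### 5.1. Proof of Lemma 3.3

*Proof.* Let $i$ be the largest index with $D(a,v_i)\le R_i$. It exists because $i=0$ qualifies. If $i=L$, then $D(q,v_L)\le r+kR_L=r$ by (1), so $v_L$ is an exact nearest neighbor.

Otherwise, put $v=v_{i+1}$. Then $D(a,v)$ is a distance of $P$ larger than $R_{i+1}$, and hence larger than $R_i/2$. Since $a\in B(v_i,R_i)$, property (2) gives $u\in N_i(v_i)$ with $D(a,u)\le R_i/(2\alpha)<D(a,v)/\alpha$. Therefore

$$D(q,v)\overset{(3)}{\le}D(q,u)\overset{(1)}{\le}r+kD(a,u)\le r+\frac k\alpha D(a,v)\overset{(1)}{\le}r+\frac k\alpha\big(\beta r+kD(q,v)\big).$$

This rearranges to $(\alpha-k^2)\,D(q,v)\le(\alpha+\beta k)\,r$. □

### 5.2. Proof of Lemma 3.4

We use the standard greedy set cover argument (Johnson, 1974), as do Gottlieb & Ozeri (2019).

*Proof.* Fix $v$ and $i<L$. Let $K=(4\alpha)^x$, and choose the integer $j$ with $2\alpha\le2^j<4\alpha$. Applying Definition 3.1 $j$ times covers $B(v,R_i)$ by at most $2^{jx}\le K$ balls of radius $R_i/2^j\le R_i/(2\alpha)$.

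Build $N_i(v)$ by repeatedly adding the point $u\in P$ for which $B(u,R_i/(2\alpha))$ contains the most uncovered points of $B(v,R_i)$. Since at most $K$ such balls cover everything, each choice covers at least a $1/K$ fraction of what remains. After $t$ choices at most $ne^{-t/K}$ points remain, so none remain once $t>K\ln n$.

The construction evaluates $n^2$ distances and builds $nL\le n^3$ lists. Each list takes at most $n$ choices, and each choice takes $O(n^2)$ time. □

### 5.3. Proof of Theorem 3.5

*Proof.* Build the graph of Lemma 3.4. Each vertex has $L\le1+\log_2\Delta$ lists, which gives the degree bound. In $L$ steps our search scans $L$ lists and ordinary greedy search scans at most $L^2$, which gives the running times. Both satisfy (3) and return the best vertex visited, so Lemma 3.3 gives the approximation factor. That factor equals $1+\frac{k^2+\beta k}{\alpha-k^2}$, which gives the claims about $\epsilon$. □

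## 6. Conclusion

The guarantee for graph search in $k$-quasimetrics follows from covering balls and examining one step of the walk. Two questions are left open by this argument:

- **Smaller Lists.** The factor $\log n$ comes only from set cover. Can a polynomial-time construction avoid it while keeping the factor $(4\alpha)^x$?
- **Practical Construction.** The analysis concerns graphs built from explicit covers. Under what conditions do the pruning heuristics used in practice produce property (2)?

## A. The Direction of the Balls

This appendix justifies Definition 3.1 and is not used in the proof of Theorem 3.5. Call $\{p\in P:D(v,p)\le R\}$ an *outgoing* ball. We consider algorithms that may preprocess $P$ arbitrarily but learn about $q$ only by evaluating $D(q,p)$ or $D(p,q)$ for $p\in P$. This includes greedy search and beam search on any graph on $P$.

Gottlieb & Ozeri (2019, Lemma 11) prove a related lower bound for incoming balls, with no restriction on the asymmetry of the query. For outgoing balls, even $\beta=1$ does not help.

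**Proposition A.1** (Outgoing balls do not suffice)**.** *For every $c\ge1$ and even $n$, there is a Chamfer dataset of $n$ points with $k=2$, $d=O(\log n)$, $\Delta\le(c+1)n$ and doubling dimension at most $2$ for outgoing balls, with the following property. Any algorithm that finds a $c$-approximate nearest neighbor with probability at least $1/2$ on every query with $\beta=1$ needs at least $n/4-1$ evaluations in the worst case.*

*Proof.* Let $W=cn$ and let $m$ be the $\ell_\infty$ metric. Write $b_i$ for the vector of the $\lceil\log_2(n+1)\rceil$ binary digits of $i$. Put $y_i=(i,\mathbf 0)$ for $0\le i\le n$, and $z_i=(0,Wb_i)$ for $1\le i\le n$. Then $m(y_i,y_j)=|i-j|$, and each $z_i$ is at distance $W$ from all the other vectors.

For $1\le i\le n$, let $p_i=\{y_i\}$ if $i$ is odd and $p_i=\{y_i,z_i\}$ if $i$ is even. For each even $s\in\{1,\dots,n\}$, define the query $q_s=\{y_0,z_s\}$. All these sets have at most two vectors, so (1) holds with $k=2$. With brackets denoting indicators,

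$$\begin{aligned}
D(p_i,p_j)&=|i-j|+W\,[i\text{ even}]\qquad(i\ne j),\\
D(q_s,p_i)&=i+W\,[i\ne s],\\
D(p_i,q_s)&=i+W\,[i\text{ even and }i\ne s].
\end{aligned}$$

The first formula gives the bound on $\Delta$. It also shows that the outgoing ball of radius $R$ around $p_i$ consists of consecutive indices within $[i-R,i+R]$. Cut this interval into four pieces of length $R/2$. If a piece contains two or more indices of the ball, one of them is odd, and its outgoing ball of radius $R/2$ covers them all. A lone index is covered by its own ball. Thus four balls, centered inside the original one, suffice.

By the other two formulas, $q_s$ has $\beta=1$ and its only $c$-approximate nearest neighbor is $p_s$. Moreover, an evaluation between $q_s$ and $p_i$ reveals at most whether $i=s$.

Fix the random choices of an algorithm that makes at most $t$ evaluations, and follow the run in which every answer corresponds to $i\ne s$. This run tests at most $t$ indices and outputs one. The algorithm fails whenever $s$ is not among these. For uniformly random $s$, it therefore succeeds with probability at most $(t+1)/(n/2)$, which forces $t\ge n/4-1$. □

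For $k=2$, $\beta=1$, $\alpha=8$ and $\epsilon=1/2$, the original theorem read with outgoing balls would promise a $3$-approximate nearest neighbor on these instances in time polylogarithmic in $n$. Proposition A.1 with $c=3$ rules this out.
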